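# Limit Laws and Minimax Risk When the Average Logging Policy Is Used as a Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adaptive experiment, the logging policy may keep fluctuating while its time average converges. Kato (2021) showed that this average can replace the propensity score in a doubly robust (DR) estimator whose outcome model is consistent. A known propensity score, however, permits inference with no outcome model at all. We ask whether a known average logging policy does the same.

First, we determine all limit laws of the DR estimator with an arbitrary working model. They are exactly the centered distributions whose Stein kernel lies between two explicit variances. The estimator is therefore asymptotically normal under every such policy if and only if it is efficient. We also compute the worst-case level of its Wald test.

Second, for balanced two-armed experiments without smoothness, we find the exact asymptotic minimax risk when the average policy is known and the individual policies are not. If the running imbalance is $o(\sqrt T)$, this risk equals the i.i.d. risk for every bowl-shaped loss. If the imbalance may be of larger order than $\sqrt T$, the two risks agree if and only if the loss is convex.

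## 1 Introduction

Adaptive experiments choose actions through a *logging policy* $\pi_t$ that depends on past observations. Asymptotic normality of mean outcome estimators is often obtained by assuming that $\pi_t$ converges. Kato (2021) replaced this by convergence of the *average logging policy* $\bar\pi_t=t^{-1}\sum_{s\le t}\pi_s$ and proposed to treat the average as a propensity score. His theorems require a consistent outcome model. He remarked that it is unclear how to extend them to inverse probability weighting (IPW).

With independent and identically distributed (i.i.d.) data, a known propensity score yields confidence intervals even when the outcome regression cannot be learned (Robins and Ritov, 1997). We ask: **is knowing the average logging policy as good as knowing a propensity score?**

The variance suggests that it is, because fluctuation around a fixed average acts as stratification. Alternating between two actions, for example, gives IPW a smaller variance than tossing a coin. However, the history decides when this reduction is applied. An experimenter can toss coins while a test statistic is small and alternate while it is large. The average policy is unaffected, but the statistic lingers in the rejection region.

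We determine the full extent of this effect.

- **Limit laws.** We characterize all limit distributions (Theorem 1) and all subsequential limits (Theorem 2). All of them occur with an average that converges at rate $(\log t)/t$.
- **Wald tests.** The Wald test keeps its level under all such policies exactly when the estimator is efficient. A one-sided 5% test can reject with limiting probability up to 6.2%, and up to 10% along selected sample sizes. Both constants are sharp (Corollary 1).
- **All estimators.** In a balanced two-armed experiment, the effect can be removed if the running imbalance is $o(\sqrt T)$. Above that order, it raises the minimax risk for every nonconvex loss and for no convex loss (Theorem 3). In particular, no confidence interval of the i.i.d. minimax length keeps its coverage.

**Organization of this paper.** Section 2 gives the setting, and Section 3 introduces the estimators and related work. Sections 4 and 5 state the results, and Section 6 evaluates the constants. Section 7 discusses remaining problems. Full proofs are in the appendices.

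## 2 Problem Setting

### 2.1 Data-Generating Process

The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ of covariates and bounded potential outcomes are i.i.d. In period $t$, an action $A_t$ is drawn from $\pi_t(\cdot\mid X_t)$, independently of the potential outcomes given $X_t$ and the history $\Omega_{t-1}$. We observe $O_t=(X_t,A_t,Y_t)$, where $Y_t=Y_t(A_t)$.

The policy $\pi_t$ is determined by $\Omega_{t-1}$ and may take the values $0$ and $1$. We let $\Omega_0$ contain an independent random seed. If the first observation has an atomless law, it can serve as this seed.

Fix a policy $\alpha$ with $\inf_{a,x}\alpha(a\mid x)>0$, and write $\|g\|_1=\mathbb E_X\sum_a|g(a\mid X)|$.

**Assumption 1.** $\|\bar\pi_t-\alpha\|_1\to0$ in probability.

We call a logging policy *tightly balanced* if $\|\bar\pi_t-\alpha\|_\infty\le(3+\log t)/t$ for every $t$ and every history.

### 2.2 Parameter of Interest

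For a bounded evaluation weight $\pi^{\mathrm e}$, the mean outcome is
$$R=\mathbb E\sum_a\pi^{\mathrm e}(a\mid X)f^*(a,X),\qquad f^*(a,x)=\mathbb E[Y(a)\mid X=x].$$

**Notations.** $Z$ is a standard normal variable independent of everything else. Its density and distribution function are $\varphi$ and $\Phi$. Weak convergence is denoted by $\Rightarrow$.

## 3 Preliminaries of Mean Outcome Estimation

### 3.1 Estimators Weighted by the Average Logging Policy

Fix a bounded working model $f$, which may be wrong. The choice $f=0$ gives IPW. Define
$$\psi_g(O)=\frac{\pi^{\mathrm e}(A\mid X)}{g(A\mid X)}\big(Y-f(A,X)\big)+\sum_a\pi^{\mathrm e}(a\mid X)f(a,X).$$
Let $\widehat R_T$ and $\hat v_T$ be the sample mean and sample variance of $\psi_{g_t}(O_t)$, $t\le T$. The denominator $g_t$ is $\alpha$, $\bar\pi_t$ or $\bar\pi_T$. The second choice is that of Kato's A3IPW estimator.

Put $\psi=\psi_\alpha$. Let $\bar v$ be its variance under i.i.d. sampling from $\alpha$, and assume $\bar v>0$. Define
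$$M_t=\sum_{s\le t}\big(\psi(O_s)-\mathbb E[\psi(O_s)\mid\Omega_{s-1}]\big),\qquad V_t=\sum_{s\le t}\operatorname{Var}(\psi(O_s)\mid\Omega_{s-1}).$$

**Proposition 1.** *We have*
$$\sqrt T(\widehat R_T-R)=M_T/\sqrt T+o_p(1),\qquad \hat v_T=\bar v+o_p(1)\tag{1}$$
*in each of the following cases:*

*(a) $g_t=\alpha$ and $\|\bar\pi_T-\alpha\|_1=o_p(T^{-1/2})$;*

*(b) the policy is tightly balanced, with any of the three denominators;*

*(c) $g_t=\bar\pi_T$, $\|\bar\pi_T-\alpha\|_\infty=o_p(1)$, and $\bar\pi_T$ lies in a fixed class whose sup-norm covering numbers $n(\epsilon)$ satisfy $\int_0^1\sqrt{\log n(\epsilon)}\,d\epsilon<\infty$.*

For finitely many covariate values, each of positive probability, case (c) requires only Assumption 1. We write $\Pi$ for the set of logging policies under which Assumption 1 and (1) hold.

### 3.2 Upper and Lower Variances

Let $h(a,x)=\mathbb E[\psi(O)\mid A=a,X=x]$. With $A\sim\alpha(\cdot\mid X)$,
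$$\bar v=\Psi+\mathbb E\operatorname{Var}(h(A,X)\mid X),$$
where
$$\Psi=\mathbb E\sum_a\frac{\pi^{\mathrm e}(a\mid X)^2\operatorname{Var}(Y(a)\mid X)}{\alpha(a\mid X)}+\operatorname{Var}\Big(\sum_a\pi^{\mathrm e}(a\mid X)f^*(a,X)\Big)$$
is the semiparametric efficiency bound.

For each $x$, sort the actions by increasing $h(a,x)$, breaking ties by index. In this order, give them consecutive subintervals of $[0,1)$ of lengths $\alpha(a\mid x)$. Let $a_u(x)$ be the action whose interval contains $u$. The deterministic policies $a_u$ average to $\alpha$. Define
$$m(u)=\mathbb E\,h(a_u(X),X),\qquad \underline v=\bar v-\int_0^1(m(u)-R)^2\,du .$$
Jensen's inequality gives $\Psi\le\underline v\le\bar v$. The function $m$ is an average of nondecreasing functions, so it is constant only if almost all of them are. Hence
$$\underline v=\bar v\iff\bar v=\Psi.\tag{2}$$

### 3.3 Related Work

Weighting by an average of nonadaptive policies appears in Strehl et al. (2010) and Kallus et al. (2021). For independent coins with a given average bias, Hoeffding (1956) showed that the i.i.d. case is extremal both for convex functions and for tail probabilities. Our results show that, asymptotically, only the first property survives adaptivity.

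For adaptive designs, Li and Simchi-Levi (2026) express the efficiency bound through the average propensity. Zhang and van der Laan (2025) obtain normality for a targeted estimator based on the average design under further regularity conditions, allowing a misspecified regression. Hadad et al. (2021) and Guo and Xu (2026) use the individual policies. To our knowledge, neither the set of limit laws under a constraint on the average nor the minimax problem of Section 5 has been studied.

Several of our tools are borrowed.

- Martingales with variance in a prescribed interval underlie Peng's (2019) $G$-normal distribution and its approximation by Dolinsky et al. (2012). Chen et al. (2023) apply such limits to bandits.
- Formula (7) below, and its reading as manipulation of a test, are in Peng and Zhou (2020). Hu et al. (2015) noted that long-run and fixed-time worst cases differ for $G$-diffusions.
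- Lemma 3 builds on Madan and Yor (2002) and Bibby et al. (2005).
- The hidden signs in our lower bound follow Robins and Ritov (1997). Padding a martingale to a fixed variance is classical (Bolthausen, 1982).

## 4 Limit Laws When the Average Logging Policy Converges

### 4.1 Limit Distributions

For a centered probability measure $\mu$, put $G_\mu(x)=\int_{(x,\infty)}y\,\mu(dy)$. Let $\mathcal S[v_-,v_+]$ be the set of centered $\mu$ such that, as measures,
$$v_-\,\mu(dx)\le G_\mu(x)\,dx\le v_+\,\mu(dx).$$
The density of $G_\mu\,dx$ with respect to $\mu$ is called the *Stein kernel*. When $v_->0$, the members of $\mathcal S[v_-,v_+]$ are the laws with density proportional to
$$\frac1{v(x)}\exp\Big(-\int_0^x\frac{y}{v(y)}\,dy\Big)$$
for a measurable $v:\mathbb R\to[v_-,v_+]$. Constant kernels give the normal laws.

**Theorem 1 (Limit distributions).** *For a probability measure $\mu$, the following are equivalent:*

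*(a) $\sqrt T(\widehat R_T-R)\Rightarrow\mu$ under some policy in $\Pi$;*

*(b) the same holds under some tightly balanced policy;*

*(c) $\mu\in\mathcal S[\underline v,\bar v]$.*

The policies constructed for (b), with nuisance estimators $\hat f\equiv f$ and $\hat g\equiv\alpha$, satisfy every hypothesis of Theorem 1 of Kato (2021) except consistency of $\hat f$.

### 4.2 Subsequential Limits

Let $\mathcal M[v_-,v_+]$ be the class of continuous martingales $N$ with $N_0=0$ and
$$v_-(t-s)\le\langle N\rangle_t-\langle N\rangle_s\le v_+(t-s)\qquad(s\le t).$$
Let $\mathcal G[v_-,v_+]$ be the set of laws of $N_1$.

**Theorem 2 (Subsequential limits).** *Under any policy in $\Pi$, the laws of $\sqrt T(\widehat R_T-R)$ are tight and their limit points lie in $\mathcal G[\underline v,\bar v]$. There is a tightly balanced policy under which every member of $\mathcal G[\underline v,\bar v]$ is a limit point.*

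Both theorems rest on the following lemmas, proved in Appendix B. The first converts the constraint on the average into a constraint on the variance.

**Lemma 1.** *Let $B=\sup|\psi|$, $s<t$, and $\delta=\|\sum_{i=s+1}^t(\pi_i-\alpha)\|_1$. Then*
$$(t-s)\underline v-3B^2\delta\le V_t-V_s\le(t-s)\bar v+3B^2\delta .$$

The second shows that there is no other constraint. Call a random sequence $(v_j,\xi_j)_{j\ge1}$ a *Gaussian scheme* if each $\xi_j$ is standard normal and independent of $(v_1,\xi_1,\dots,v_{j-1},\xi_{j-1},v_j)$.

**Lemma 2.** *There are numbers $\epsilon_k\to0$ with the following property. For every Gaussian scheme with $v_j\in[\underline v,\bar v]$, there are a tightly balanced policy and a copy of the scheme such that, for all $k$, $\bar\pi_{k^2}=\alpha$ and*
$$\mathbb E\Big(M_{k^2}-\sum_{j\le k}\sqrt{(2j-1)v_j}\,\xi_j\Big)^2\le\epsilon_kk^2 .$$

The third supplies a target that has the same law at every scale.

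**Lemma 3.** *Let $v_+>0$. Every $\mu\in\mathcal S[v_-,v_+]$ is the law of $N_1$ for some $N\in\mathcal M[v_-,v_+]$ such that $(N_{ct}/\sqrt c)_{t\ge0}$ has the law of $N$ for all $c>0$.*

### 4.3 Level of the Wald Test

Fix $\gamma\in(0,1/2)$ and put $c=\Phi^{-1}(1-\gamma)$. The one-sided Wald test rejects a true null with probability
$$p_T=\mathbb P\big(\sqrt T(\widehat R_T-R)>c\sqrt{\hat v_T}\big).$$
Define
$$r=\sqrt{\underline v/\bar v},\qquad \kappa=\varphi(c)\int_0^\infty\frac{e^{-s}}{\sqrt{c^2+2r^2s}}\,ds .$$

**Corollary 1.** *With suprema over $\Pi$, or over tightly balanced policies only,*
$$\sup_\pi\liminf_{T\to\infty}p_T=\frac{\kappa}{1-\gamma+\kappa},\qquad \sup_\pi\limsup_{T\to\infty}p_T=\frac{2\gamma}{1+r}.$$
*Both equal $\gamma$ if $\bar v=\Psi$, and both exceed $\gamma$ otherwise. The estimator is asymptotically normal under every tightly balanced policy if and only if $\bar v=\Psi$.*

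## 5 Minimax Risk When Only the Average Is Known

We next ask whether another estimator can avoid this effect. Let $K=2$, let $X$ be uniform on $[0,1]$, and let $R=\mathbb E[Y(1)-Y(2)]$. Let $\mathcal P$ contain all conditional outcome distributions on $[-1,1]$.

Put $w_t(x)=2\pi_t(1\mid x)-1$. Let $\Pi_T(b,d)$ be the set of policies such that, for all histories, all $x$ and all $t\le T$,
$$|w_t(x)|\le b,\qquad\Big|\sum_{s\le t}w_s(x)\Big|\le d,\qquad\sum_{s\le T}w_s(x)=0 .$$
The final average is thus exactly $1/2$, and $d$ bounds the running imbalance. A value $b<1$ imposes overlap in every period, while $b=1$ allows deterministic policies.

A *loss* is a continuous, even, nonconstant function $\ell\ge0$ of at most polynomial growth that is nondecreasing on $[0,\infty)$. Define
$$\mathcal R_T(\ell)=\inf_{\widetilde R}\ \sup_{P\in\mathcal P,\ \pi\in\Pi_T(b,d_T)}\mathbb E\,\ell\big(\sqrt T(\widetilde R-R)\big).$$
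The infimum is over all randomized functions of the time-ordered data. The estimator is not given the individual policies or their seed. Finally, put
$$\rho_b(\ell)=\sup_{\mu\in\mathcal G[4-4b^2,\,4]}\ \inf_{x\in\mathbb R}\int\ell(z-x)\,\mu(dz).$$

**Theorem 3 (Exact minimax risk).** *Let $b\in(0,1]$ and let $\ell$ be a loss.*

*(a) If $d_T=o(\sqrt T)$, then $\mathcal R_T(\ell)\to\mathbb E\ell(2Z)$. This includes the i.i.d. experiment, $d_T=0$.*

*(b) If $d_T/\sqrt T\to\infty$ and $d_T=o(T)$, then $\mathcal R_T(\ell)\to\rho_b(\ell)$.*

*(c) $\rho_b(\ell)\ge\mathbb E\ell(2Z)$, with equality if and only if $\ell$ is convex.*

*Sketch of proof.* A small imbalance lets the analyst estimate $V_T$ from block sums and restore the missing variance. A large imbalance lets the policy mask every block sum, so that only their total is informative. The full proof is in Appendix D.

**Corollary 2.** *Let $\gamma\in(0,1)$ and $c=\Phi^{-1}(1-\gamma/2)$. Let $\gamma_T$ be the smallest worst-case noncoverage probability of an interval $\widetilde R\pm2c/\sqrt T$. In case (a), $\gamma_T\to\gamma$. In case (b),*
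$$\gamma<\liminf_T\gamma_T\le\limsup_T\gamma_T\le\frac{2\gamma}{1+\sqrt{1-b^2}} .$$

## 6 Numerical Examples

Consider IPW for the treatment effect with $\alpha=1/2$, no covariates, and Bernoulli outcomes with common success probability $p$. Then $\bar v=4p$ and $\underline v=4p(1-p)$. For a one-sided 5% test, Corollary 1 gives the following values.

| $p$ | $r$ | worst $\liminf p_T$ | worst $\limsup p_T$ |
|---|---|---|---|
| $1/2$ | $0.71$ | 5.4% | 5.9% |
| $3/4$ | $0.5$ | 5.8% | 6.7% |
| $15/16$ | $0.25$ | 6.1% | 8.0% |
| $1$ | $0$ | 6.2% | 10.0% |

For Corollary 2 with $b=1$, take the density proportional to $\varphi(x)$ for $|x|\le c$, to $\varphi(c)$ for $c<|x|\le\sqrt{c^2+2}$, and to zero elsewhere. Its Stein kernel is $\min\{1,(c^2+2-x^2)/2\}$ on its support, so it lies in $\mathcal G[0,1]$ by Lemma 3. It is also symmetric and unimodal. The lower bound of Appendix D.2 therefore gives
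$$\liminf_T\gamma_T\ge\frac{k}{1-\gamma+k},\qquad k=2\varphi(c)\big(\sqrt{c^2+2}-c\big).$$
At the i.i.d. length for 95% coverage, the best attainable worst-case coverage is thus between 90% and 94.7%.

## 7 Discussion

Kato (2021) suggested that the DR form is essential to his approach. Corollary 1 makes this precise. The average determines the limit law exactly when the estimator is efficient, and a fast rate for the average does not make up for inefficiency.

The distortion is bounded. Under (1), running the one-sided Wald test at level $\gamma/2$ always gives asymptotic level at most $\gamma$.

Our extremal policies depend on the outcome distribution. They show what the assumption permits, and we do not claim that common bandit algorithms behave in this way. Theorem 3 is proved only for the balanced two-armed problem. We do not treat the boundary case $d_T\asymp\sqrt T$, and we have no closed form for $\rho_b$ under nonconvex losses.

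## 8 Conclusion

When only the average logging policy is controlled, the normal limit of a weighted estimator is replaced by the family of laws with Stein kernel in $[\underline v,\bar v]$. In the balanced two-armed problem, knowing the average is as good as knowing a propensity score for convex losses. For every other loss, it is strictly worse once the running imbalance may exceed order $\sqrt T$.

## Appendix A: Preliminaries

We record two standard facts about martingales.

**Proposition 2 (Compactness).** *The set of laws of members of $\mathcal M[v_-,v_+]$ is convex and weakly compact.*

*For each $T$, let $M$ be a discrete martingale with $M_0=0$, increments bounded by a fixed constant, and predictable variation $V$. Suppose that, for all $s<s'$, the distance from $(V_{\lfloor s'T\rfloor}-V_{\lfloor sT\rfloor})/T$ to $[(s'-s)v_-,(s'-s)v_+]$ tends to zero in probability. Then $(M_{\lfloor sT\rfloor}/\sqrt T,\,V_{\lfloor sT\rfloor}/T)_s$ is tight, and each limit is $(N,\langle N\rangle)$ for some $N\in\mathcal M[v_-,v_+]$.*

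*Proof.* Interpolate the discrete processes linearly. In both settings, Burkholder's inequality bounds the fourth moment of a martingale increment by $C|s'-s|^2$, and the variations are uniformly Lipschitz. This gives tightness with continuous limits $(N,\Lambda)$. By uniform integrability, $N$ and $N^2-\Lambda$ are martingales in the filtration of $(N,\Lambda)$. Hence $\Lambda=\langle N\rangle$, and its increments inherit the bounds. Convexity follows by choosing between two martingales at time zero. ∎

For $N\in\mathcal M[v_-,v_+]$, write $N=\int\sigma\,dW$ on an extended space, with $\sigma\ge0$. Take a partition $0=s_0<s_1<\cdots$. Let $v_1=v_+$, and for $j\ge2$ let $v_j$ be the average of $\sigma^2$ over $[s_{j-2},s_{j-1}]$. Let $\xi_j$ be the standardized increment of $W$ over $[s_{j-1},s_j]$. This is a Gaussian scheme.

**Proposition 3 (Discretization).** *We have*
$$\mathbb E\Big(N_{s_k}-\sum_{j\le k}\sqrt{(s_j-s_{j-1})v_j}\,\xi_j\Big)^2\le\sum_{j\le k}\mathbb E\int_{s_{j-1}}^{s_j}|\sigma_s^2-v_j|\,ds.\tag{3}$$
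*For $s_j=j/k$ or $s_j=j^2/k^2$, the right side tends to zero as $k\to\infty$.*

*Proof.* Use Itô's isometry and $(\sigma-\sqrt v)^2\le|\sigma^2-v|$. The limit follows from Lebesgue's differentiation theorem and bounded convergence. ∎

**Proof of Proposition 1.** Let $M_T(g)$ be $M_T$ with $\psi_g$ in place of $\psi$. Simultaneously for all $g$ bounded away from zero,
$$\frac1T\sum_t\psi_g(O_t)-R=\frac{M_T(g)}T+\mathbb E_X\sum_a\pi^{\mathrm e}\Big(\frac{\bar\pi_T}{g}-1\Big)(f^*-f).$$
This gives the expansion in case (a). In case (b), replacing the denominators by $\alpha$ changes the sum of the scores by $O(\log^2T)$ almost surely, so (a) applies.

In case (c), the last term vanishes at $g=\bar\pi_T$. By Azuma's inequality, $M_T(g)/\sqrt T$ has sub-Gaussian increments in the sup norm near $\alpha$. Dudley's entropy bound then gives $M_T(\bar\pi_T)-M_T(\alpha)=o_p(\sqrt T)$.

The limit of $\hat v_T$ follows from the martingale law of large numbers, because the conditional moments of $\psi(O_t)$ are linear in $\pi_t$. ∎

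## Appendix B: Proofs of Lemmas 1–3

### Proof of Lemma 1

Let $I$ be uniform on $\{s+1,\dots,t\}$, with the realized policies held fixed. Put
$$\tilde\pi=\mathbb E_I\pi_I,\qquad \epsilon=\frac{\delta}{t-s},\qquad e_i=\mathbb E_X\sum_a\pi_i(a\mid X)h(a,X).$$
The average conditional second moment of $\psi$ is within $B^2\epsilon$ of $\bar v+R^2$. The quantity $(V_t-V_s)/(t-s)$ equals this average minus $\mathbb E_Ie_I^2$. Since $\int m=R$, it suffices to show
$$R^2-2B^2\epsilon\le\mathbb E_Ie_I^2\le\int_0^1m(u)^2\,du+2B^2\epsilon .$$
The left inequality follows from Jensen's inequality and $|\mathbb E_Ie_I-R|\le B\epsilon$.

For the right inequality, fix $x,x'$. Given $I$, draw $A\sim\pi_I(\cdot\mid x)$ and $A'\sim\pi_I(\cdot\mid x')$ independently. Let $\tilde q_x$ be the quantile function of $h(\cdot,x)$ under $\tilde\pi(\cdot\mid x)$. The rearrangement inequality gives
$$\mathbb E[h(A,x)h(A',x')]\le\int_0^1\tilde q_x(u)\tilde q_{x'}(u)\,du .$$
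Integrating over independent $x,x'$ yields $\mathbb E_Ie_I^2\le\int\tilde m^2$, where $\tilde m=\mathbb E_X\tilde q_X$.

The $L^1$ distance between the quantile functions of two laws on $[-B,B]$ is at most $2B$ times their total variation distance. Hence $\int|\tilde m-m|\le B\epsilon$, and so $\int\tilde m^2\le\int m^2+2B^2\epsilon$. ∎

### Proof of Lemma 2

**Step 1: One block.** Fix a length $L$ and $v\in[\underline v,\bar v]$. Choose $\lambda\in[0,1]$ with $v=\bar v-\lambda^2(\bar v-\underline v)$. Put $n=\lceil\log(L+1)\rceil$ and
$$\pi^{(i)}(a\mid x)=n\int_{(i-1)/n}^{i/n}\mathbf 1[a_u(x)=a]\,du,\qquad i=1,\dots,n .$$
Cycle through the policies $\alpha+\lambda(\pi^{(i)}-\alpha)$, and use $\alpha$ in the fewer than $n$ remaining periods. Each cycle averages to $\alpha$. The partial sums of $\pi_t-\alpha$ are therefore at most $n$ in absolute value, and they vanish at the end of the block.

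Let $m_i$ be the average of $m$ over $[(i-1)/n,i/n]$. The average variance of $\psi$ over a cycle is
$$\bar v-\frac{\lambda^2}{n}\sum_{i\le n}(m_i-R)^2,$$
which tends to $v$ uniformly in $v$ as $L\to\infty$.

The increment $\Delta$ of $M$ over the block is a sum of independent, bounded, centered variables. Apply Lindeberg's theorem along any convergent sequence of values of $v$. Since second moments also converge, the quadratic Wasserstein distance between $\Delta/\sqrt L$ and $\sqrt vZ$ tends to zero uniformly in $v$.

Let $F$ be the distribution function of $\Delta$, and let $U$ be an independent uniform variable. Put
$$\xi=\Phi^{-1}\big((1-U)F(\Delta-)+UF(\Delta)\big).$$
Then $\xi$ is exactly standard normal, and this is the optimal coupling. Thus $\mathbb E(\Delta-\sqrt{Lv}\,\xi)^2=o(L)$ uniformly in $v$.

**Step 2: All blocks.** Let block $j$ have length $2j-1$, and split the seed into independent uniform variables. Before block $j$, draw $v_j$ from its conditional law in the given scheme, given the earlier pairs $(v_i,\xi_i)$. Run Step 1 with $v=v_j$, and let $\xi_j$ be the resulting normal variable.

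This reproduces the law of the scheme. The errors $\Delta_j-\sqrt{(2j-1)v_j}\,\xi_j$ are martingale differences when the seed variables are revealed as they are used. Their second moments therefore add up to $o(k^2)$, uniformly over schemes.

For $t$ in block $j$, we have $\lceil\log 2j\rceil\le3+\log t$, so the policy is tightly balanced. ∎

### Proof of Lemma 3

Let $Q\sim\mu$ have Stein kernel $v$. By Fubini's theorem, $\mathbb EQ^2=\int G_\mu\le v_+$, and $\mathbb E[Qg(Q)]=\mathbb E[v(Q)g'(Q)]$ for smooth compactly supported $g$.

For $\eta\in(0,1)$, put $Q_\eta=\sqrt{1-\eta}\,Q+\sqrt{\eta v_+}\,Z$. It has a smooth positive density $p_\eta$. The preceding identity and Gaussian integration by parts show that its Stein kernel is
$$v_\eta(x)=(1-\eta)\,\mathbb E[v(Q)\mid Q_\eta=x]+\eta v_+ .$$
This function is smooth and takes values in $[\max(v_-,\eta v_+),v_+]$. It satisfies $(v_\eta p_\eta)'=-xp_\eta$.

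Consequently, $p_\eta$ is the stationary density of the nonexplosive diffusion
$$dU_u=-\tfrac12U_u\,du+\sqrt{v_\eta(U_u)}\,dW_u .$$
Take a stationary version indexed by $u\in\mathbb R$ and put $N_t=\sqrt t\,U_{\log t}$. By Itô's formula, $N$ is a martingale with $d\langle N\rangle_t=v_\eta(U_{\log t})\,dt$. Since $\mathbb EN_t^2\le v_+t$, Doob's inequality extends it continuously by $N_0=0$.

Stationarity of $U$ gives the scaling property, and $N_1$ has the law of $Q_\eta$. Let $\eta\to0$ along a subsequence given by Proposition 2. The scaling property passes to the limit. ∎

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

By (1), it suffices to study $M_T/\sqrt T$. Under Assumption 1, Lemma 1 verifies the hypothesis of Proposition 2 with the interval $[\underline v,\bar v]$.

### Proof of Theorem 2

The first assertion follows at once.

For the second, fix $N\in\mathcal M[\underline v,\bar v]$. Apply Proposition 3 with $s_j=j^2/k^2$, and then Lemma 2. This gives policies on $k^2$ periods with $\bar\pi_{k^2}=\alpha$ and $M_{k^2}/k\Rightarrow N_1$.

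List a countable dense subset of $\mathcal G[\underline v,\bar v]$, repeating each member infinitely often. Run the corresponding policies one after another with independent seeds. Choose the $n$th length so large that its approximation error is at most $1/n$ in a metric for weak convergence, and so that it exceeds $n$ times the total earlier length.

The earlier periods are then negligible at the end of each piece. The concatenated policy is tightly balanced. Its set of limit points is closed and contains the dense subset. ∎

### Proof of Theorem 1

Proposition 1 shows that (b) implies (a).

**Step 1: (c) implies (b).** Take $N$ from Lemma 3 and discretize it along $s_j=j^2$. By scaling, the right side of (3) is $k^2$ times its value for the partition $j^2/k^2$. It is therefore $o(k^2)$.

Lemma 2 gives a single tightly balanced policy with $M_{k^2}/k\Rightarrow\mu$. For $k=\lfloor\sqrt T\rfloor$, we have $\mathbb E(M_T-M_{k^2})^2=O(\sqrt T)$. Hence $M_T/\sqrt T\Rightarrow\mu$.

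**Step 2: (a) implies (c).** Let $\mu_u$ be the law of $e^{-u/2}M_{\lfloor e^u\rfloor}$. We prove the stronger statement that, under any policy in $\Pi$,
$$\text{every limit point of }\ \frac1n\int_0^n\mu_u\,du\ \text{ lies in }\mathcal S[\underline v,\bar v].\tag{4}$$
These measures are centered and have bounded second moments. They are therefore tight, and integrals of continuous functions of linear growth pass to the limit.

Let $g\ge0$ be continuous with compact support, and choose $F$ with $F'(x)=\int_{-\infty}^xg$. For $N=\int\sigma\,dW$ in $\mathcal M[\underline v,\bar v]$, put $U_u=e^{-u/2}N_{e^u}$. Itô's formula gives
$$2\,\mathbb E[F(U_1)-F(U_0)]=\int_0^1\mathbb E\big[\sigma_{e^u}^2g(U_u)-U_uF'(U_u)\big]\,du .$$
Apply Proposition 2 along subsequences of $T=e^n$. As $n\to\infty$,
$$\int_n^{n+1}\!\mu_u(\underline vg-xF')\,du-o(1)\le2\big(\mu_{n+1}(F)-\mu_n(F)\big)\le\int_n^{n+1}\!\mu_u(\bar vg-xF')\,du+o(1).$$
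Average over $n$. The middle terms telescope, and $\mu_n(F)$ is bounded. Every limit point $\mu$ thus satisfies
$$\underline v\,\mu(g)\le\mu(xF')\le\bar v\,\mu(g).$$
Fubini's theorem gives $\mu(xF')=\int gG_\mu\,dx$, which proves (4). ∎

### Proof of Corollary 1

Rescale so that $\bar v=1$.

**Step 1: The first supremum.** Let $\mu\in\mathcal S[r^2,1]$. For $x\ge0$, put $G_\pm(x)=\int_{\{\pm y\ge x\}}|y|\,\mu(dy)$. Centering gives $G_+(0)=G_-(0)$ and $G_\pm(x)=G_\mu(\pm x)$ almost everywhere. The inequality $\mu\ge G_\mu\,dx$ gives $-dG_\pm\ge xG_\pm\,dx$, so $G_\pm/\varphi$ are nonincreasing.

Put $\lambda=G_+(c)/\varphi(c)$. We may assume $\lambda>0$, since otherwise $\mu([c,\infty))=0$. Then
$$\mu((0,c))\ge\int_0^cG_+\ge\lambda\big(\Phi(c)-\tfrac12\big).$$
Also $\mu((-\infty,0))=G_-(0)\,\mathbb E[1/Q_-]$, where $\mathbb P(Q_-\ge y)=G_-(y)/G_-(0)\le e^{-y^2/2}$. Here $\mathbb E[1/Q_-]\ge\sqrt{\pi/2}$ and $G_-(0)\ge\lambda\varphi(0)$, so this mass is at least $\lambda/2$. Together,
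$$\mu((-\infty,c))\ge\lambda(1-\gamma).\tag{5}$$

Next, $\mu([c,\infty))=G_+(c)\,\mathbb E[1/Q_+]$, where $\mathbb P(Q_+\ge y)=G_+(y)/G_+(c)$ for $y\ge c$. If $r>0$, the inequality $r^2\mu\le G_\mu\,dx$ gives $-G_+'\le xG_+/r^2$. Hence $Q_+$ stochastically dominates $Q^*=\sqrt{c^2+2r^2E}$, where $E$ is standard exponential. For $r=0$ this domination is trivial. Thus
$$\mu([c,\infty))\le\lambda\kappa.\tag{6}$$

By (5) and (6), $\mu([c,\infty))\le\kappa/(1-\gamma+\kappa)$. With (4) and the portmanteau theorem, this bounds $\liminf p_T$.

Equality holds for the law proportional to $\varphi(y)\,dy$ on $y<c$ and to $\varphi(c)y^{-1}\mathbb P(Q^*\in dy)$ on $y\ge c$. Its Stein kernel is $1$ on the first set and $r^2$ on the second. Use this law with $c'>c$ in place of $c$, apply Theorem 1, and let $c'\downarrow c$.

**Step 2: The second supremum.** For every $c>0$,
$$\sup_{\mu\in\mathcal G[r^2,1]}\mu([c,\infty))=\frac{2\Phi(-c)}{1+r}.\tag{7}$$
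We include the proof. For $r>0$, let
$$F(y)=\frac{2\Phi(y)}{1+r}\quad(y\le0),\qquad F(y)=1-\frac{2r\,\Phi(-y/r)}{1+r}\quad(y\ge0).$$
Then $F\in C^2$ and $\max_{v\in[r^2,1]}vF''(y)=-yF'(y)$. Hence $F((N_s-c)/\sqrt{1-s})$ is a bounded supermartingale for every $N\in\mathcal M[r^2,1]$. This gives $\mathbb P(N_1>c)\le F(-c)$, and continuity in $c$ gives the upper bound in (7).

The process is a martingale for a weak solution of $dN=(\mathbf 1[N<c]+r\mathbf 1[N\ge c])\,dW$, which gives equality. For $r=0$, (7) follows from a time change and the reflection principle, with equality for Brownian motion stopped at $c$.

Theorem 2 and (7), again with $c'\downarrow c$, give the second supremum.

**Step 3: The equivalences.** The constant $\kappa$ is strictly decreasing in $r$ and equals $\gamma$ at $r=1$. For $r<1$, the extremal law in Step 1 is not normal. For $r=1$, Theorem 2 gives normality. Now use (2). ∎

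## Appendix D: Proofs of Theorem 3 and Corollary 2

Let $D_t=1$ if $A_t=1$ and $D_t=-1$ otherwise. The IPW score is $\psi(O_t)=2D_tY_t$. Since the final average is exact, $\widehat R_T-R=M_T/T$. By Azuma's inequality, $M_T/\sqrt T$ has uniformly sub-Gaussian tails. Weak convergence will therefore imply convergence of the risks below.

### D.1 Upper bounds

It suffices to consider an arbitrary sequence of pairs $(P,\pi)$ and pass to subsequences.

**Case (a).** Choose $J\to\infty$ with $J(1+d_T^2)=o(T)$, and split the periods into $J$ nearly equal blocks. Put
$$\widehat\Lambda=\frac1T\sum_{j\le J}\Big(\sum_{t\in\text{block }j}\big(\psi(O_t)-\widehat R_T\big)\Big)^2 .$$
The vector of inner sums differs from the vector of block increments $\Delta_jM$ by
$$O(\sqrt J\,d_T)+O(|M_T|/\sqrt J)=o_p(\sqrt T)$$
in Euclidean norm. The variables $(\Delta_jM)^2-\Delta_jV$ are martingale differences with second moments $O(T^2/J^2)$. Hence $\widehat\Lambda-V_T/T\to0$ in probability.

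Use the estimator $\widetilde R=\widehat R_T+\sqrt{(4-\widehat\Lambda)_+/T}\,Z$. By Proposition 2, each limit of $\sqrt T(\widetilde R-R)$ has the form $N_1+\sqrt{4-\langle N\rangle_1}\,Z$ with $N\in\mathcal M[0,4]$. Since $\exp(iuN+u^2\langle N\rangle/2)$ is a martingale,
$$N_1+\sqrt{4-\langle N\rangle_1}\,Z\sim\mathcal N(0,4).\tag{8}$$

**Case (b).** Assume along a subsequence that $\bar v=\bar v(P)\to v\le4$. Put $e_t=\mathbb E[\psi(O_t)\mid\Omega_{t-1}]-R$. Then
$$e_t=\mathbb E_X\big[w_t(X)\big(f^*(1,X)+f^*(2,X)\big)\big],$$
so $|e_t|\le2b$. Linearity of the conditional moments in $\pi_t$ gives
$$V_t-V_s=(t-s)\bar v-\sum_{s<i\le t}e_i^2+O(d_T).$$
Every limit martingale therefore lies in $\mathcal M[(v-4b^2)_+,v]$. Adding an independent Brownian motion of variance rate $4-v$ gives a member of $\mathcal M[4-4b^2,4]$. Since $\hat v_T\le4$ and $\hat v_T\to v$, all limit laws of
$$\sqrt T(\widehat R_T-R)+\sqrt{4-\hat v_T}\,Z\tag{9}$$
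lie in $\mathcal G=\mathcal G[4-4b^2,4]$.

The set $\mathcal G$ is compact and convex. For finitely supported probability measures $\nu$, the integral $\iint\ell(z-x)\,\mu(dz)\,\nu(dx)$ is affine in each measure and continuous in $\mu\in\mathcal G$. The minimax theorem (Fan, 1953) gives
$$\rho_b(\ell)=\inf_\nu\sup_{\mu\in\mathcal G}\iint\ell(z-x)\,\mu(dz)\,\nu(dx).$$
Subtract from (9) an independent draw from a nearly optimal $\nu$. The corresponding estimator proves $\limsup\mathcal R_T(\ell)\le\rho_b(\ell)$.

### D.2 Lower bounds

The arguments here also apply to $\ell(z)=\mathbf 1[|z|>2c]$.

For (a), take $\pi_t\equiv1/2$ and outcomes in $\{-1,1\}$ with means $\theta$ and $-\theta$. Then $R=2\theta$, and the Fisher information at $\theta=0$ is $1$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives $\liminf\mathcal R_T(\ell)\ge\mathbb E\ell(2Z)$. The rest of this subsection treats (b).

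**Step 1: Reductions.** The functions
$$\ell_k(z)=\min\Big\{k,\ \inf_y\big(\ell(y)+k|z-y|\big)\Big\}$$
are bounded, Lipschitz, even and nondecreasing in $|z|$, and they increase to $\ell$. For fixed $\mu$, the maps $x\mapsto\int\ell_k(z-x)\,\mu(dz)$ are continuous on $[-\infty,\infty]$, with value $\sup\ell_k$ at infinity. By compactness, their minima increase to $\inf_x\int\ell(z-x)\,\mu(dz)$. We may thus assume that $\ell$ is bounded and Lipschitz.

Use Proposition 3 with $s_j=j/J$, and truncate the variances from below. It then suffices to prove
$$\liminf_T\mathcal R_T(\ell)\ge\inf_x\mathbb E\,\ell(2\Xi-x),\qquad\Xi=J^{-1/2}\sum_{j\le J}\sqrt{v_j}\,\xi_j,\tag{10}$$
for each Gaussian scheme with $v_j\in[1-b_0^2,1]$ and $b_0<b$. Fix $\beta\in(b_0/b,1)$. We construct a prior on pairs $(P,\pi)$ and bound its Bayes risk.

**Step 2: Reduction to coins.** Divide $[0,1]$ into $T^3$ equal intervals. On each interval, let $s(x)$ be an independent fair sign on the left half and the opposite sign on the right half. Take outcomes in $\{-1,1\}$ and set
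$$f^*(1,x)=\beta s(x)+\theta,\qquad f^*(2,x)=\beta s(x)-\theta,\qquad w_t(x)=u_t\,s(x).$$
Thus $R=2\theta$. The scalar $u_t$ will depend only on a seed and on the earlier *coins* $C_i=D_iY_i$.

Except with probability $1/T$, the covariates fall into distinct intervals. At this cost in total variation, we may treat the $s(X_t)$ as i.i.d. fair signs independent of the covariates. Given the past, the seed and $X_t$, we then have
$$\mathbb ED_t=0,\qquad\mathbb E[D_tC_t]=0,\qquad\mathbb EC_t=\theta+\beta u_t .$$
So $(X_t,D_t)_{t\le T}$ has a fixed law and is independent of $\theta$, the seed and the coins. The data reduce to the coins.

**Step 3: The prior.** Let $L=2\lfloor T/(2J)\rfloor$ and form $J$ blocks of length $L$. Draw $\zeta_1,\dots,\zeta_J$ independently from $\mathcal N(0,\tau^2)$, and put
$$\theta=\frac1{J\sqrt L}\sum_j\zeta_j .$$
In each block, let $(\eta_t)$ be a uniformly random ordering of $L/2$ plus signs and $L/2$ minus signs. Before block $j$, draw $v_j$ from its conditional law in the scheme, given the earlier pairs $(v_i,\xi_i)$. The $\xi_i$ are constructed below. In block $j$, define $u_t$ by
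$$\theta+\beta u_t=\zeta_j/\sqrt L+\sqrt{1-v_j}\,\eta_t .$$
Set $u_t=0$ in the fewer than $2J$ remaining periods. Their coins are fair up to $o(1)$ in total variation.

By construction, $\sum_tu_t=0$. Uniformly over the possible values of the $v_j$,
$$\max_t|u_t|\le b_0/\beta+o_p(1),\qquad\max_t\Big|\sum_{i\le t}u_i\Big|=O_p(\sqrt T),\qquad\theta=o_p(1).$$
Since $d_T/\sqrt T\to\infty$, we have $P\in\mathcal P$ and $\pi\in\Pi_T(b,d_T)$ outside a set of $(\zeta,\eta)$ of probability $o(1)$. On that set, substitute any fixed member of the class. This changes the Bayes risk by $o(1)$.

Let $S_j=L^{-1/2}\sum_{t\in\text{block }j}C_t$. Given $\zeta$, $v_j$ and the earlier blocks, it has mean $\zeta_j$ and variance $v_j-\zeta_j^2/L$. Its law does not depend on the ordering $(\eta_t)$.

We use the following local limit bound (Chen et al., 2011, Theorem 7.1). A sum of independent Bernoulli variables with variance $\sigma^2$ is within $C/\sigma$ in total variation of a normal variable with the same mean and variance, rounded to the nearest integer. Here $C$ is an absolute constant.

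Since $v_j\ge1-b_0^2>0$, this bound yields a coupling. From $S_j$ and a fresh part of the seed, generate $\xi_j$ that is standard normal given $\zeta$, $v_j$ and the earlier blocks. With probability $1-o(1)$, $S_j$ is then the rounding of
$$Q_j=\zeta_j+\sqrt{v_j}\,\xi_j$$
to its lattice. The scheme $(v_j,\xi_j)_{j\le J}$ has the prescribed law and is independent of $\zeta$.

**Step 4: The Bayes risk.** Later blocks depend on earlier coins only through their block sums. Given $\zeta$, the scheme and these sums, the coins are uniformly ordered within each block. Up to $o(1)$ in total variation, the data are therefore a function of $Q=(Q_j)_{j\le J}$ and independent noise. Moreover,
$$\sqrt TR=2J^{-1/2}\sum_jQ_j-2\Xi+o_p(1).$$
Every estimator thus satisfies $\sqrt T(\widetilde R-R)=2\Xi-x_T+o_p(1)$, where $x_T$ is a function of $Q$ and independent noise. The remainder does not depend on the estimator.

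Let $\Upsilon=(\sqrt{v_j}\,\xi_j)_{j\le J}$. The laws of $(Q,\Upsilon)$ and of the independent pair $(\zeta,\Upsilon)$ differ by at most $\mathbb E|\Upsilon|/\tau\le\sqrt J/\tau$ in total variation. Hence
$$\liminf_T\mathcal R_T(\ell)\ge\inf_x\mathbb E\,\ell(2\Xi-x)-\|\ell\|_\infty\sqrt J/\tau .$$
Letting $\tau\to\infty$ proves (10).

### D.3 Proof of part (c)

Put $F(x)=\mathbb E\ell(2Z-x)$. This function is even and strictly increasing in $|x|$, because the same is true of $\mathbb P(|2Z-x|>y)$ for each $y>0$. Since $\mathcal N(0,4)\in\mathcal G$, we have $\rho_b(\ell)\ge F(0)$.

If $\ell$ is convex, (8) and Jensen's inequality give $\int\ell\,d\mu\le F(0)$ for all $\mu\in\mathcal G$. So equality holds.

Now let $\ell$ be a nonconvex loss or the indicator $\mathbf 1[|z|>2c]$. For some $\epsilon\in(0,1)$, the smooth function $\ell_\epsilon(x)=\mathbb E\ell(x+2\sqrt\epsilon Z)$ is not convex. Since $\partial_\epsilon\ell_\epsilon=2\ell_\epsilon''$, there is $\epsilon'\in((1-b^2)\epsilon,\epsilon)$ for which the open set $I=\{\ell_{\epsilon'}>\ell_\epsilon\}$ is nonempty.

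Run a Brownian motion at variance rate $4$ until time $1-\epsilon$. If it is then in $I$, continue at rate $4\epsilon'/\epsilon$, and otherwise continue at rate $4$. Its terminal law $\nu$ belongs to $\mathcal G$, and $\int\ell\,d\nu>F(0)$. By lower semicontinuity, there is $\delta>0$ such that $\int\ell(z-x)\,\nu(dz)\ge F(0)+\delta$ for $|x|\le\delta$.

For $\mu=(1-q)\mathcal N(0,4)+q\nu\in\mathcal G$, it follows that
$$\inf_x\int\ell(z-x)\,\mu(dz)\ge\min\{F(0)+q\delta,\ (1-q)F(\delta)\}.$$
This exceeds $F(0)$ for small $q>0$, which completes the proof of Theorem 3. ∎

### D.4 Proof of Corollary 2

In case (a), use (8) and the lower bound in D.2. In case (b), the strict lower bound follows from D.2 and D.3, applied to the indicator. For the upper bound, center the interval at the estimator in (9) and apply (7) to both tails with $r=\sqrt{1-b^2}$. ∎
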